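# Perron–Frobenius and cyclicity theorems for stochastic tropical systems, with application to a battery swapping and charging station

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic systems $x(k)=f_k(x(k-1))$ in $\mathbb R^d$ driven by a stationary ergodic sequence of topical (monotone and additively homogeneous) maps. This class contains the max-plus linear systems. It also contains nonlinear models, such as a battery swapping and charging station (BSCS) with random charging times and a limited number of chargers. A system is called stable if the differences between its coordinates are tight.

We prove that a system is stable if and only if it has a random eigenvector determined by the present and past maps. We then prove that every trajectory of a stable system approaches a limit regime, and that the maps permute these regimes in finite classes of size at most $d!/(\ln 2)^d$. Classes of size $d!$ occur. Neither theorem needs independence, moments, irreducibility or loss of memory.

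It follows that, in a stable system, nonnegative Lipschitz performance measures have long-run averages, possibly infinite, from every initial state. For mixing input, their distributions are asymptotically periodic. A min-max system with integrable coefficients, stable or not, splits into stable blocks on a finite extension of the probability space. On that extension it has the same growth rates as a stationary max-plus linear system built from its own coefficients. We apply the theory to the BSCS with integrable stationary ergodic input, and describe its long-run regimes at every load other than the critical one.

## 1. Introduction

Battery swapping lets an electric vehicle (EV) leave a station while its depleted battery pack (BP) is still being charged. The packs circulate in a closed loop that is synchronized with the flow of EVs. Queueing models of this mechanism were studied by Tan et al. [2] and Sloothaak et al. [3].

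Krivulin and Garg [1] modeled a station in max-plus algebra. For mean interarrival time $a$, constant swapping time $b$, constant charging time $c$ and $m$ packs, they found the mean cycle time $\max(a,b,(b+c)/m)$. They noted two limits of their approach: it needs tropical linearity, and it gives little beyond the Lyapunov exponent. They proposed random charging times and a limited number of chargers for further study.

To go beyond the Lyapunov exponent, one has to know the regime in which the station ends up working. Even in the model of [1], this regime need not be unique. Two of the simulations in [1] have the same mean cycle time but end in different periodic patterns (see Section 6). This suggests a general question. What are the limit regimes of a stochastic tropical system, linear or not, that never forgets its initial state?

Growth rates are well understood. Vincent [5] treated the largest and smallest coordinates for all topical maps. Bousch and Mairesse [6] proved a multiplicative ergodic theorem for uniformly topical maps, which include the min-max maps. Merlet [7] studied the strong law of large numbers in the max-plus case.

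The results on stationary regimes that we know of need more. Mairesse [8] obtained a unique regime for max-plus systems in which products of the matrices have rank one, exactly or asymptotically (see also [4]). Such a memory loss property also underlies the limit theorems of Merlet [9]. Babaei, Evstigneev and Pirogov [10] constructed a random eigenvector for maps whose compositions are eventually strictly monotone. The scheme of Loynes [11] and the saturation rule of Baccelli and Foss [12] apply to open systems, where the arrivals provide a reference clock. Tightness arguments give stationary solutions on an enlarged probability space [13], but do not say how large the enlargement must be.

For a single deterministic topical map, no such conditions are needed. Gaubert and Gunawardena [15] showed that an eigenvector exists exactly when the coordinate differences along an orbit are bounded. In that case every orbit is asymptotically periodic up to a linear drift, by work of Weller, Sine, Nussbaum and others [16, 17, 19]. Lemmens and Scheutzow [18] found the sharp bound $\binom d{\lfloor d/2\rfloor}$ on the period.

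We prove counterparts of both facts for every stationary ergodic sequence of topical maps.

- Theorem 3 shows that stability alone gives a random eigenvector, with no enlargement of the probability space.
- Theorem 5 describes the asymptotics of all trajectories of a stable system, and all its stationary solutions. In particular, once the input is known, an ergodic stationary solution has at most $d!/(\ln2)^d$ possible values.

The deterministic bound does not survive, since $d!$ values can occur. As a consequence of Theorem 3, we also obtain a stochastic form of the duality theorem for min-max maps [20].

Section 2 introduces the station model, and Section 3 collects deterministic preliminaries. Section 4 contains the general theorems. Section 5 applies them to the station, Section 6 gives examples, and Section 7 concludes.

## 2. Battery Swapping and Charging Station Model

The station has one swapping unit, $m$ BPs and $s$ chargers, where $1\le s\le m$. The EVs are served in order of arrival, and each takes the BP that is ready first. Depleted BPs queue for the first free charger. Since charging times are random, BPs may overtake one another.

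### 2.1. System of Recurrence Equations

Let $\alpha_k$, $\beta_k$ and $\gamma_k$ be the $k$th interarrival, swapping and charging times. We assume that $(\alpha_k,\beta_k,\gamma_k)$ is a stationary ergodic sequence of nonnegative vectors with finite means $a$, $b>0$ and $c$.

Let $t(k)$ be the arrival time of the $k$th EV, and $y(k)$ the end of its swap. Its depleted BP is charged from time $r(k)$ to time $q(k)$. The vector $w(k)\in\mathbb R^s$ lists the times at which the chargers become free, and $z(k)\in\mathbb R^m$ lists the times at which the BPs become ready.

Write $\operatorname{rep}(w,q)$ for the vector obtained by replacing one smallest entry of $w$ by $q$ and sorting the result. Then

$$
\begin{aligned}
t(k)&=t(k-1)+\alpha_k,\\
y(k)&=\max\bigl(t(k),\,y(k-1),\,\min z(k-1)\bigr)+\beta_k,\\
r(k)&=\max\bigl(y(k),\,\min w(k-1)\bigr),\qquad q(k)=r(k)+\gamma_k,\\
w(k)&=\operatorname{rep}(w(k-1),q(k)),\qquad z(k)=\operatorname{rep}(z(k-1),q(k)).
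\end{aligned}
\tag{1}
$$

The state vector is $(t,y,w,z)$. The *saturated* station is obtained by deleting $t$, so that an EV is always waiting. The model of [1] is the case $s=m$, $\beta_k=b$, $\gamma_k=c$ with i.i.d. $\alpha_k$, started from $t(0)=y(0)=0$ and $w(0)=z(0)=(c,\ldots,c)$.

### 2.2. Performance Measures

Besides the mean cycle time $\lim y(k)/k$, we consider the length of a cycle, the wait of a BP for a charger, and the wait of an EV:

$$
y(k+1)-y(k),\qquad r(k+1)-y(k+1),\qquad y(k+1)-\beta_{k+1}-t(k+1).
\tag{2}
$$

Given the input, each is a nonnegative function of the state at step $k$. Each is unchanged when a constant is added to all coordinates, and is Lipschitz with a nonrandom constant.

## 3. Elements of Tropical Algebra

### 3.1. Topical Maps

Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $[d]=\{1,\ldots,d\}$. A map $f:\mathbb R^d\to\mathbb R^d$ is *topical* if $x\le y$ implies $f(x)\le f(y)$, and $f(x+\tau)=f(x)+\tau$ for all $\tau\in\mathbb R$.

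A max-plus matrix with a finite entry in every row defines the topical map $(Ax)_i=\max_j(a_{ij}+x_j)$. Order statistics are monotone and commute with the addition of scalars. Hence one step of (1), saturated or not, is also a topical map.

Put
$$
\delta(x,y)=\max_i(x_i-y_i),\qquad \|x\|=\max_i|x_i|,\qquad \operatorname{sp}x=\max x-\min x.
$$
We call $\operatorname{sp}x$ the *spread* of $x$. Since $x\le y+\delta(x,y)$, every topical map satisfies
$$
\delta(f(x),f(y))\le\delta(x,y).
\tag{3}
$$
The quantities $\|x-y\|$ and $\operatorname{sp}(x-y)$ are the maximum and the sum of $\delta(x,y)$ and $\delta(y,x)$. So a topical map increases neither of them.

Let $E=\{x:x_1=0\}$ and $\pi x=x-x_1$. On $E$, the spread is a norm and $\|x\|\le\operatorname{sp}x$. A topical map $f$ induces the map $\bar f=\pi\circ f$ of $E$, and $\pi f=\bar f\pi$.

### 3.2. Isometries and Homogeneous Sets

By an *isometry* we mean a map between subsets of $\mathbb R^d$ that preserves $\delta$. The first lemma adapts a classical fact about compact metric spaces.

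**Lemma 1.** *If $f$ is topical, $C$ is compact and $f(C)=C$, then $f$ is an isometry on $C$.*

*Proof.* Given $x,y\in C$, choose $x^n,y^n\in C$ with $f^n(x^n)=x$ and $f^n(y^n)=y$. For $\varepsilon>0$, compactness gives $n<n'$ with $\|x^n-x^{n'}\|\le\varepsilon$ and $\|y^n-y^{n'}\|\le\varepsilon$. Applying $f^{n'}$, we see that $f^{n'-n}$ moves each of $x$ and $y$ by at most $\varepsilon$. By (3),
$$
\delta(x,y)-2\varepsilon\le\delta\bigl(f^{n'-n}(x),f^{n'-n}(y)\bigr)\le\delta(f(x),f(y))\le\delta(x,y).
$$
It remains to let $\varepsilon\to0$. ∎

A set $O$ is *homogeneous* if any of its points can be sent to any other by an isometry of $O$ onto itself.

Let $N_d$ be the maximum, over $r$, of the number of surjections $[d]\to[r]$. Then
$$
d!\le N_d\le d!/(\ln2)^d,
$$
and $N_d=d!$ for $d\le3$. For the upper bound, let $d!\,e_d$ be the number of ordered partitions of $[d]$. We have $e_0=1$ and $e_d=\sum_{j=1}^de_{d-j}/j!$. Since $\sum_{j\ge1}(\ln2)^j/j!=1$, induction gives $e_d\le(\ln2)^{-d}$.

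The chain argument in the next proof comes from the study of periodic orbits [16, 17]. We need it for the asymmetric quantity $\delta$ and for groups that may be noncommutative.

**Lemma 2.** *A compact homogeneous set $O\subset\mathbb R^d$ has at most $N_d$ points.*

*Proof.* A point of $O$ with the largest coordinate sum is maximal for the coordinatewise order. Isometries preserve this order, because $x\le y$ means $\delta(x,y)\le0$. Thus every point of $O$ is maximal, and $\delta(x,y)>0$ for distinct $x,y\in O$.

For distinct points, write $x\succ_iy$ if $x_i-y_i=\delta(x,y)$. Every ordered pair of distinct points satisfies this relation for some $i$. A *chain of type $i$* is a sequence $x^1\succ_i\cdots\succ_ix^r$ in $O$.

A sequence with distinct consecutive terms is a chain of some type if and only if
$$
\delta(x^1,x^r)=\sum_{j<r}\delta(x^j,x^{j+1}).
$$
Indeed, the left side never exceeds the right side. For a chain of type $i$, the right side equals $x^1_i-x^r_i$, so equality holds. Conversely, under equality, an index that attains the left side attains every term on the right. It follows that isometries send chains to chains.

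Fix $\varepsilon>0$, and consider the chains whose steps $\delta(x^j,x^{j+1})$ are all at least $\varepsilon$. Since $O$ is bounded, there is a largest number $r$ of points in such a chain. Fix $x\in O$. By homogeneity, for each $j\in[r]$ there is such a chain of $r$ points with $x$ in position $j$.

Suppose that the chains for two positions $j<j'$ have the same type. The first $j'$ points of the latter, followed by the last $r-j$ points of the former, then form a longer chain with steps at least $\varepsilon$. This is impossible, so $r\le d$. As $\varepsilon$ is arbitrary, every chain has at most $d$ points.

Now let $r$ be the largest number of points in any chain. Let $h_i(x)$ be the largest number of points in a chain of type $i$ ending at $x$. If $x\succ_iy$, then $h_i(y)>h_i(x)$. Hence the function $i\mapsto h_i(x)$ determines $x$.

For each $j\in[r]$, some chain of $r$ points has $x$ in position $j$. If its type is $i$, then $h_i(x)=j$, since otherwise the chain could be lengthened. Thus $i\mapsto h_i(x)$ is a surjection of $[d]$ onto $[r]$, and $|O|\le N_d$. ∎

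## 4. Stochastic Dynamic Systems

Let $\theta$ be an invertible ergodic measure-preserving transformation of a standard probability space $(\Omega,\mathsf P)$. Let $f_k=f_0\circ\theta^k$, $k\in\mathbb Z$, be random topical maps of $\mathbb R^d$. We consider the system
$$
x(k)=f_k(x(k-1)),\qquad k\ge1.
\tag{4}
$$
For $l\le k$, put $f_{l,k}=f_k\circ\cdots\circ f_{l+1}$, and use the same notation for other sequences of maps. Spaces of maps carry the topology of uniform convergence on bounded sets.

We use the following terms.

- A sequence $\zeta_k$ is *causal* if $\zeta_k=\zeta(f_k,f_{k-1},\ldots)$ for one measurable function $\zeta$.
- A *stationary solution* is a sequence $X_k\in E$, defined on any probability space that carries a copy of the maps, such that $(f_k,X_k)$ is stationary and $X_k=\bar f_k(X_{k-1})$. It is *ergodic* if $(f_k,X_k)$ is ergodic.
- The system is *stable* if the variables $\operatorname{sp}f_{0,k}(0)$, $k\ge1$, are tight. By (3), any other initial vector gives the same notion.

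We repeatedly use the fact that a monotone stationary real sequence is constant in $k$ with probability one (w.p.1). If the sequence is ergodic, this constant is nonrandom.

### 4.1. Existence of a Random Eigenvector

**Theorem 3.** *For system (4), the following statements are equivalent.*

1. *For some $M<\infty$,*
$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathsf P\{\operatorname{sp}f_{0,k}(0)\le M\}>0.
\tag{5}
$$
2. *The system is stable.*
3. *There is a stationary solution.*
4. *There are causal sequences $v_k\in\mathbb R^d$ and $\lambda_k\in\mathbb R$ such that, w.p.1,*
$$
f_k(v_{k-1})=\lambda_k+v_k,\qquad k\in\mathbb Z.
\tag{6}
$$

For translations of $\mathbb R^2$, this is the classical criterion for a cocycle to be a coboundary (see [14]). For a single map, it is the theorem of [15], whose monotone iteration we use in the last step of the proof.

*Proof.* Statement 4 implies statement 3 with $X_k=\pi v_k$. Statement 3 implies statement 2, since $\operatorname{sp}f_{0,k}(0)\le\operatorname{sp}X_0+\operatorname{sp}X_k$. Clearly, statement 2 implies statement 1. We now assume (5) and prove (6).

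*Step 1: invariant random measures.* Let $\nu^n_k$ be the empirical distribution of the points $\pi f_{k-j,k}(0)$, $1\le j\le n$. By (5), there are $\kappa>0$ and an infinite set of $n$ for which
$$
\mathsf E\,\nu^n_0\{x\in E:\operatorname{sp}x\le M\}\ge\kappa.
$$
We use only these $n$.

Take a dense sequence $\phi_1,\phi_2,\ldots$ in the unit ball of $C_0(E)$. The random vectors $(2^{-j}\int\phi_j\,d\nu_0^n)_{j\ge1}$ are bounded in the Hilbert space $L^2(\Omega;\ell^2)$. Apply weak compactness and Mazur's lemma, and pass to a subsequence that converges w.p.1. We obtain convex combinations $\tilde\nu^N_0$ of the measures $\nu^n_0$ with $n\ge N$, with nonrandom coefficients, that converge vaguely w.p.1.

By stationarity, the same combinations $\tilde\nu^N_k$ converge for every $k$. Their limits $\mu_k$ form a causal sequence of measures of mass at most one. Testing against a compactly supported continuous function that equals one on $\{\operatorname{sp}\le M\}$ and takes values in $[0,1]$ gives $\mathsf E\mu_0(E)\ge\kappa$.

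The image measure $\bar f_k\tilde\nu^N_{k-1}$ differs from $\tilde\nu^N_k$ by at most $2/N$ in total variation. Let $\phi\ge0$ be continuous with compact support. Since $\phi\circ\bar f_k$ is continuous and nonnegative,
$$
\int\phi\circ\bar f_k\,d\mu_{k-1}\le\liminf_{N\to\infty}\int\phi\circ\bar f_k\,d\tilde\nu^N_{k-1}=\int\phi\,d\mu_k.
$$
Thus $\bar f_k\mu_{k-1}\le\mu_k$. The masses $\mu_k(E)$ are then nondecreasing, so they equal a positive constant. After normalization, the $\mu_k$ are probability measures with
$$
\bar f_k\mu_{k-1}=\mu_k.
\tag{7}
$$

*Step 2: bounded diameter.* For $D>0$, put
$$
C_k=\bigl\{x\in E:\ \mu_k\{y:\operatorname{sp}(y-x)\le D/2\}>1/2\bigr\}.
$$
Two sets of measure greater than $1/2$ intersect, so $C_k$ has diameter at most $D$ in the norm $\operatorname{sp}$. By (3) and (7), $\bar f_k(C_{k-1})\subseteq C_k$. As $D\to\infty$, we have $\mu_0(C_0)\to1$. Fix a nonrandom $D$ such that $\mu_0(C_0)>0$ with positive probability.

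The restrictions satisfy $\bar f_k(\mu_{k-1}|_{C_{k-1}})\le\mu_k|_{C_k}$. As in Step 1, their masses equal a positive constant and the inequality is an equality. Replacing $\mu_k$ by its normalized restriction, we may assume that (7) holds and $\mu_k(C_k)=1$.

*Step 3: a moving frame.* Define the causal sequences
$$
e_k=\int x\,\mu_k(dx),\qquad\lambda_k=\int\bigl(f_k(x)\bigr)_1\,\mu_{k-1}(dx).
$$
For $x\in E$, additive homogeneity gives
$$
f_{l,k}(x)=\pi f_{l,k}(x)+\sum_{j=l+1}^k\bigl(f_j(\pi f_{l,j-1}(x))\bigr)_1.
$$
Integrating and using (7), we obtain
$$
\int f_{l,k}(x)\,\mu_l(dx)=e_k+\lambda_{l+1}+\cdots+\lambda_k.
$$
Every $x\in C_l$ satisfies $\|x-e_l\|\le D$. Hence $f_{l,k}(e_l)$ lies within distance $D$ of this integral. Equivalently, the causal topical maps
$$
h_k(u)=f_k(e_{k-1}+u)-e_k-\lambda_k
$$
satisfy $\|h_{l,k}(0)\|\le D$ for all $l\le k$.

*Step 4: monotone iteration.* Let $u_k=\limsup_{l\to-\infty}h_{l,k}(0)$, taken coordinatewise. For $\varepsilon>0$ and all sufficiently negative $l$, we have $h_{l,k-1}(0)\le u_{k-1}+\varepsilon$. Applying $h_k$ and passing to the limit gives $u_k\le h_k(u_{k-1})$.

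Therefore $h_{l,k}(u_l)$ is nondecreasing as $l$ decreases. Its norm is at most $2D$, so it converges to a causal vector $u^*_k$. By continuity, $h_k(u^*_{k-1})=u^*_k$. The vectors $v_k=e_k+u_k^*$ satisfy (6). ∎

From now on we normalize the eigenvector by $\max v_k=0$, and adjust $\lambda_k$ accordingly.

**Corollary 4.** *Let $A(k)$ be a stationary ergodic sequence of max-plus matrices with a finite entry in every row. Suppose that, for some $n$, all entries of $A(n)\cdots A(1)$ are finite with positive probability. Then the system is stable and has a causal eigenvector.*

*Proof.* If all entries of a matrix $P$ are finite, then $\operatorname{sp}(Px)\le\max p_{ij}-\min p_{ij}$ for every $x$. Applying this to the product of the last $n$ factors gives (5). ∎

### 4.2. Cyclicity Theorem

**Theorem 5.** *Suppose that system (4) is stable. Then there exist*

- *a nonrandom closed set $K\subseteq\mathbb R^d$ containing $0$,*
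- *a nonrandom compact group $G$ of isometries of $K$, each of whose orbits has at most $N_d$ points,*
- *causal sequences of elements $\sigma_k\in G$ and of isometries $\Phi_k:K\to\mathbb R^d$ with $\Phi_k(0)=v_k$,*

*such that the following statements hold w.p.1.*

1. *For all $k$ and all $\xi\in K$, we have $f_k(\Phi_{k-1}(\xi))=\lambda_k+\Phi_k(\sigma_k\xi)$.*
2. *For every initial vector $x(0)$, there is a unique $\xi\in K$ such that, as $k\to\infty$,*
$$
x(k)=\lambda_1+\cdots+\lambda_k+\Phi_k(\sigma_k\cdots\sigma_1\xi)+o(1).
\tag{8}
$$
3. *Every stationary solution has the form $X_k=\pi\Phi_k(\xi_k)$ with $\xi_k=\sigma_k\xi_{k-1}$. If the solution is ergodic, all $\xi_k$ lie in one nonrandom orbit of $G$. In that case, given $f_k,f_{k-1},\ldots$, the vector $X_k$ has at most $N_d$ possible values.*

*Proof.* Put $g_k(u)=f_k(v_{k-1}+u)-v_k-\lambda_k$. These maps are causal and topical, and they fix $0$. Hence each of them sends the cube $B_M=[-M,M]^d$ into itself.

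*Step 1: the limit sets.* For $M=1,2,\ldots$, define
$$
K_k^M=\bigcap_{l\le k}g_{l,k}(B_M),\qquad K_k=\bigcup_MK_k^M.
$$
The intersections are of nested compact sets, so $g_k(K^M_{k-1})=K_k^M$.

The sequence $L_k=(K_k^M)_{M\ge1}$ is causal. It takes values in the product of the spaces of nonempty compact subsets of the cubes $B_M$. With the Hausdorff metric on each factor, this product is a compact metrizable space. Let $\Sigma$ be the support of the law of $L_0$. W.p.1, every $L_k$ lies in $\Sigma$, and by the ergodic theorem every point of $\Sigma$ is a limit point of $L_n$ as $n\to\infty$.

Fix such an outcome, an integer $k$, and a point $L=(L^M)\in\Sigma$. By the Arzelà–Ascoli theorem, there are $n_j\to\infty$ such that $L_{n_j}\to L$ and $g_{k,n_j}$ converges to a topical map $h$. Then
$$
h(0)=0,\qquad h(K_k^M)=L^M\quad\text{for all }M.
\tag{9}
$$

First take $L=L_k$. By Lemma 1, $h$ is an isometry on each $K_k^M$, and hence on $K_k$. Since
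$$
\delta(h(u),h(u'))\le\delta(g_{k+1}(u),g_{k+1}(u'))\le\delta(u,u'),
$$
the map $g_{k+1}$ is an isometry of $K_k$ onto $K_{k+1}$. This holds for every $k$. These isometries fix $0$, so they preserve the norm. Consequently $K_k\cap B_M=K_k^M$.

*Step 2: a nonrandom model.* Now fix a nonrandom $L\in\Sigma$, and put $K=\bigcup_ML^M$. On $K_k$, the map $h$ in (9) is a limit of isometries. It is therefore an isometry of $K_k$ onto $K$ that fixes $0$. In particular, $K\cap B_M=L^M$, so $K$ is closed.

Let $\mathcal I$ be the space of isometries $K\to\mathbb R^d$ that fix $0$. It is compact and metrizable. The map $\Psi\mapsto(\Psi(L^M))_{M\ge1}$ is continuous on $\mathcal I$, and we have just shown that its image contains $L_k$ w.p.1.

A continuous surjection between compact metric spaces has a Borel right inverse [23, Ch. I, §4]. Applying this inverse to $L_k$, we obtain a causal sequence $\Psi_k\in\mathcal I$ with $\Psi_k(K)=K_k$.

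Let $G$ be the preimage of $L$ in $\mathcal I$. It is the compact group of all isometries of $K$ onto itself that fix $0$. Its orbits are compact and homogeneous, so by Lemma 2 they have at most $N_d$ points. Statement 1 holds with
$$
\Phi_k=v_k+\Psi_k,\qquad\sigma_k=\Psi_k^{-1}\circ g_k\circ\Psi_{k-1}.
$$

*Step 3: attraction.* Fix $M$, and let
$$
\varepsilon_k=\max_{u\in B_M}\operatorname{dist}\bigl(g_{0,k}(u),K_k^M\bigr),
$$
with distances in the norm $\|\cdot\|$. This sequence is nonincreasing. Its $k$th term has the law of the Hausdorff distance between $g_{-k,0}(B_M)$ and $K_0^M$, which tends to zero. Thus $\varepsilon_k\to0$ w.p.1, simultaneously for all $M$.

Let $u=x(0)-v_0\in B_M$. Choose $u^k\in K_0^M$ with $\|g_{0,k}(u)-g_{0,k}(u^k)\|\le\varepsilon_k$. For $n\ge k$, the isometry property gives
$$
\|u^k-u^n\|=\|g_{0,n}(u^k)-g_{0,n}(u^n)\|\le2\varepsilon_k.
$$
So $u^k$ converges to some $u^*\in K_0^M$, and $\|g_{0,k}(u)-g_{0,k}(u^*)\|\le3\varepsilon_k$. This is (8) with $\xi=\Psi_0^{-1}(u^*)$.

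Conversely, (8) implies $\|\xi-\eta\|=\lim_k\|g_{0,k}(u)-g_{0,k}(\Psi_0(\eta))\|$ for every $\eta\in K$. Hence $\xi$ is unique, and it depends measurably on the outcome and on $x(0)$.

*Step 4: stationary solutions.* Given a stationary solution, put $u_k=X_k-v_k-\max(X_k-v_k)$. Then $g_k(u_{k-1})=u_k+\tau_k$ for some scalars $\tau_k$. The stationary sequence $\operatorname{sp}u_k$ is nonincreasing, so it has a value $\rho$ that does not depend on $k$.

From $-\rho\le u_{k-1}\le0$ we get $-\rho\le u_k+\tau_k\le0$. As $\max u_k=0$ and $\min u_k=-\rho$, this forces $\tau_k=0$. Thus $(u_k)$ is a bounded two-sided trajectory of the maps $g_k$, and so $u_k\in K_k$.

Put $\xi_k=\Psi_k^{-1}(u_k)$. Then $X_k=\pi\Phi_k(\xi_k)$ and $\xi_k=\sigma_k\xi_{k-1}$. The random finite set $G\xi_k$ does not depend on $k$. For an ergodic solution it is therefore nonrandom. ∎

### 4.3. Limits of Performance Measures

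A *performance measure* is a sequence $\varphi_k=\varphi(\theta^k\omega,\pi x(k))$, where $\varphi:\Omega\times E\to[0,\infty)$ is measurable, and is Lipschitz in its second argument with a nonrandom constant.

For the last part of the next result we use a theorem of Rudolph [22]: a weakly mixing isometric extension of a mixing transformation is mixing. Ergodic finite-to-one extensions are isometric.

**Corollary 6.** *Suppose that system (4) is stable.*

1. *If $\mathsf E\|f_1(0)\|<\infty$, then $\lambda_1$ is integrable, and every coordinate of $x(k)/k$ tends to $\mathsf E\lambda_1$ w.p.1.*
2. *For each performance measure, w.p.1, the averages $n^{-1}\sum_{k=1}^n\varphi_k$ have a limit in $[0,\infty]$ for every initial vector. The limit is finite if and only if $\mathsf E\varphi(\omega,\pi v_0)<\infty$.*
3. *Suppose that $\theta$ is mixing, and let $p=\operatorname{lcm}(1,\ldots,N_d)$. For every random initial vector on $\Omega$ and every $j$, both $\pi x(kp+j)$ and $\varphi_{kp+j}$ converge in distribution as $k\to\infty$.*

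*Proof.* 1. Since $v_{k-1}\le0$, we have $\lambda_k\le\|f_k(0)\|$. Also,
$$
\lambda_1+\cdots+\lambda_k=\max f_{0,k}(v_0)\ge-\|v_0\|-\sum_{j=1}^k\|f_j(0)\|.
$$
By the ergodic theorem, $\lambda_1$ is integrable and $\max x(k)/k\to\mathsf E\lambda_1$. The normalization $\min v_k=0$ shows in the same way that $\min x(k)/k$ converges. The two limits agree because the spread is tight.

2. The sequence $\operatorname{sp}(x(k)-v_k)$ is bounded. If $\mathsf E\varphi(\omega,\pi v_0)=\infty$, the averages therefore tend to infinity.

Suppose that this expectation is finite. For an orbit $O$ of $G$, the transformation
$$
S(\omega,\xi)=(\theta\omega,\sigma_1(\omega)\xi)
$$
preserves the product of $\mathsf P$ and the uniform measure on $O$. The function $H(\omega,\xi)=\varphi(\omega,\pi\Phi_0(\xi))$ is integrable. Since $O$ is finite, the averages of $H(S^k(\omega,\xi))$ converge w.p.1 to finite limits for every $\xi\in O$.

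Apply this to the orbits of a countable dense subset of $K$. The averages are Lipschitz in $\xi$, uniformly in $n$, so they converge for all $\xi\in K$. Now use (8).

3. Fix an orbit $O$ and an integer $n\ge1$. If a subset of $\Omega\times O$ is $S^n$-invariant, the size of its fiber over $\omega$ is $\theta^n$-invariant, and hence constant. The $S^n$-invariant sets therefore have at most $|O|$ atoms. Since $S$ permutes these atoms, $S^p$ fixes them. Thus every set invariant under a power of $S$ is $S^p$-invariant. On each atom $\Omega'$ for $S^p$, all powers of $S^p$ are consequently ergodic.

Take an eigenfunction of $S^p$ on $\Omega'$, scaled to have modulus one. Its product over the fiber is an eigenfunction of the mixing transformation $\theta^p$. So the original eigenvalue is a root of unity, and the eigenfunction is constant. Hence $S^p$ is weakly mixing on $\Omega'$, and it is mixing by Rudolph's theorem. It follows that $H\circ S^{kp+j}$ converges weakly in $L^2(\Omega\times O)$ for every bounded $H$.

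Let $\varphi$ be bounded, and define $H$ as above. If a random point $\xi(\omega)\in K$ takes finitely many values, then $\mathsf E\,H(S^{kp+j}(\omega,\xi(\omega)))$ is a finite sum of inner products of $H\circ S^{kp+j}$ with fixed functions. So it converges. A general $\xi$ is a limit in probability of such points, and the Lipschitz bound makes the approximation uniform in $k$. By (8), $\mathsf E\varphi_{kp+j}$ converges.

Finally, $\pi x(k)$ and any performance measure $\varphi_k$ are tight, because they stay within a finite random distance of stationary sequences. Applying the preceding paragraph to bounded nonnegative Lipschitz functions of them gives convergence in distribution. ∎

### 4.4. Block Decomposition of Min-Max Systems

We now use Theorem 3 to study systems that need not be stable. We begin with a form of the bound of Loynes [11].

**Lemma 7.** *Let $(\Gamma_j,R_j)_{j\in\mathbb Z}$ be an integrable stationary sequence, not necessarily ergodic, with $\mathsf E\Gamma_1<0$. Suppose that $D_0=0$ and $D_j\le\max(D_{j-1}+\Gamma_j,R_j)$ for $j\ge1$. Then $\inf_j\mathsf P\{D_j\le M\}>0$ for some $M$.*

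*Proof.* For $j\ge1$, iteration gives
$$
D_j\le\sup_{i\le j}\bigl(\max(\Gamma_i,R_i)+\Gamma_{i+1}+\cdots+\Gamma_j\bigr).
$$
The law of the right side does not depend on $j$. By integrability, $\max(\Gamma_i,R_i)=o(|i|)$. So the right side is finite when the backward averages of $\Gamma_i$ have a negative limit. This event has positive probability. ∎

A *min-max map* has the form
$$
f(x)_i=\min_{a\in\mathcal A_i}\max_j(a_j+x_j).
$$
Here $\mathcal A_i$ is a finite nonempty set of rows over $\mathbb R\cup\{-\infty\}$, each with a finite entry, and terms with $a_j=-\infty$ are omitted. Let $W$ be the largest modulus of a finite coefficient. For $U\subseteq[d]$, let $\hat f(U)$ be the set of $i$ such that every row in $\mathcal A_i$ has a finite entry in $U$.

Given $U\subseteq V$, substitute $+\infty$ for the coordinates in $U$ and $-\infty$ for those outside $V$. The image is then $+\infty$ on $\hat f(U)$, is $-\infty$ outside $\hat f(V)$, and is finite elsewhere. This defines a map
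$$
f^{U,V}:\mathbb R^{V\setminus U}\to\mathbb R^{\hat f(V)\setminus\hat f(U)}.
$$
Each of its output coordinates lies within $W$ of an input coordinate. By distributivity, a composition of min-max maps is a min-max map, and the bounds $W$ add. The two constructions above commute with composition.

Let $U\subseteq Z\subseteq V$. Split $x\in\mathbb R^{V\setminus U}$ into its part $x'$ on $Z\setminus U$ and its part $x''$ on $V\setminus Z$. Then
$$
\min x'-\max x''>2W\quad\Longrightarrow\quad f^{U,V}(x)=\bigl(f^{U,Z}(x'),\,f^{Z,V}(x'')\bigr),
\tag{10}
$$
and all entries of the first part of the image exceed those of the second. Indeed, every term $a_j+x_j$ with $j\in Z$ exceeds every term with $j\notin Z$. So for $i\in\hat f(Z)$, the terms outside $Z$ never attain a maximum. For $i\notin\hat f(Z)$, the rows with a finite entry in $Z$ never attain the minimum.

Now let $f_k$ be min-max maps with row sets $\mathcal A_i(k)=\mathcal A_i(0)\circ\theta^k$ and integrable coefficient bounds $W_k$. Put
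$$
\mathcal C_k=\bigcap_{l\le k}\hat f_{l,k}(2^{[d]}).
$$
Then $\hat f_k(\mathcal C_{k-1})=\mathcal C_k$. The size of $\mathcal C_k$ is nonincreasing, hence constant, so these maps are bijections.

Extend $\Omega$ by a uniformly chosen numbering of $\mathcal C_0$, and transport the numbering by the bijections. Invariant sets of this finite-to-one extension have fibers of constant size. Hence it has finitely many ergodic components, each of which is an extension of $\Omega$. We work on one of them.

The numbering gives finitely many stationary sequences $U=(U_k)$ with $U_k=\hat f_k(U_{k-1})$, which we call *cuts*. They include $\emptyset$ and $[d]$. An inclusion $U_k\subseteq V_k$ persists in time, so w.p.1 it holds always or w.p.1 it holds never.

The size of $\hat f_{0,n}(2^{[d]})$ is nonincreasing in $n$, and has the same law as the size of $\hat f_{-n,0}(2^{[d]})$. Therefore $\hat f_{0,n}(2^{[d]})=\mathcal C_n$ for large $n$. In other words, the images $\hat f_{0,n}(Z)$ of any set $Z$ eventually follow a cut.

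For cuts $U\subsetneq V$, let $[U,V]$ denote the system with maps $f_k^{U_{k-1},V_{k-1}}$. Its index set may vary with $k$. To apply the earlier results, we regard it as a topical system on $\mathbb R^d$: unused input coordinates are ignored, and unused output coordinates are filled with the maximum of the others.

By Kingman's subadditive ergodic theorem, its largest and smallest coordinates have nonrandom growth rates $\overline\chi[U,V]$ and $\underline\chi[U,V]$ (see [5]). If $[U,V]$ is stable, they coincide, and we call their value its *exponent*.

The next lemma is a stochastic counterpart, for min-max maps, of the sufficiency part of a criterion of Lins [21].

**Lemma 8.** *If $\overline\chi[U,Z]<\underline\chi[Z,V]$ for every cut $Z$ with $U\subsetneq Z\subsetneq V$, then $[U,V]$ is stable.*

*Proof.* Choose $\eta>0$ smaller than all the differences $\underline\chi[Z,V]-\overline\chi[U,Z]$. Put $F=f_{0,n}$ and $W_{(n)}=W_1+\cdots+W_n$. Let $\Gamma^{(n)}$ be the maximum of $-\eta n$ and of the numbers
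$$
\max F^{U_0,Z}(0)-\min F^{Z,V_0}(0),
$$
taken over all sets $Z$ with $U_0\subsetneq Z\subsetneq V_0$ and $U_n\subsetneq\hat F(Z)\subsetneq V_n$.

The images of each $Z$ eventually follow a cut, so $\Gamma^{(n)}=-\eta n$ for large $n$ w.p.1. As $|\Gamma^{(n)}|\le\eta n+2W_{(n)}$, the variables $\Gamma^{(n)}/n$ are uniformly integrable. Fix $n$ with $\mathsf E\Gamma^{(n)}<0$.

Put $Q=2W_{(n)}+\eta n$. If $\operatorname{sp}x>dQ$, the coordinates of $x$ split into two groups separated by a gap greater than $Q$, and (10) applies to $F$. If both parts of the image are nonempty, its spread is at most $\operatorname{sp}x+\Gamma^{(n)}$. If one part is empty, its spread is at most $\operatorname{sp}x-Q+2W_{(n)}=\operatorname{sp}x-\eta n$. Thus, for all $x$,
$$
\operatorname{sp}F^{U_0,V_0}(x)\le\max\bigl(\operatorname{sp}x+\Gamma^{(n)},\,(d+1)Q\bigr).
$$
Lemma 7, applied at the times $jn$, gives (5). Theorem 3 now gives stability. ∎

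The following lemma plays the role that the block triangular bound plays in [1].

**Lemma 9.** *Let $U^0\subsetneq\cdots\subsetneq U^r$ be cuts such that each block $[U^{j-1},U^j]$ is stable, with exponent $\chi_j$. Then*
$$
\min_j\chi_j\le\underline\chi[U^0,U^r]\le\overline\chi[U^0,U^r]\le\max_j\chi_j.
$$
*If also $\chi_1\ge\cdots\ge\chi_r$, then the trajectories of $[U^0,U^r]$ satisfy $x_i(k)=\chi_jk+o(k)$ for $i\in U^j_k\setminus U_k^{j-1}$, w.p.1.*

*Proof.* Let $U\subsetneq Z\subsetneq V$, where $[Z,V]$ is stable with exponent $\chi$. Take $\rho<\min(\underline\chi[U,Z],\chi)$. Let $x'(k)$ and $x''(k)$ be trajectories of $[U,Z]$ and $[Z,V]$, and put
$$
\tilde x(k)=\bigl(x'(k),\ x''(k)-(\chi-\rho)k-C\bigr).
$$
The gap between the two parts grows linearly, while $W_{k+1}=o(k)$. For a suitable finite random $C$, the gap therefore exceeds $2W_{k+1}$ for all $k\ge0$.

By (10), the next map of $[U,V]$ sends $\tilde x(k)$ to a vector that is at least $\tilde x(k+1)$. Monotonicity gives $\underline\chi[U,V]\ge\rho$. Adding one block at a time proves the lower bound.

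The upper bound is symmetric. Suppose that $[U,Z]$ is stable with exponent $\chi$, take $\rho>\max(\chi,\overline\chi[Z,V])$, and compare with $(x'(k)+(\rho-\chi)k+C,\ x''(k))$.

Finally, a coordinate in block $j$ is bounded below by its value in $[U^0,U^j]$, and above by its value in $[U^{j-1},U^r]$. If the exponents are nonincreasing, then $\underline\chi[U^0,U^j]\ge\chi_j\ge\overline\chi[U^{j-1},U^r]$. This proves the last assertion. ∎

**Theorem 10.** *Consider a stationary ergodic min-max system with $\mathsf EW_1<\infty$. On a finite-to-one ergodic extension of the probability space, there are cuts $\emptyset=U^0\subsetneq\cdots\subsetneq U^r=[d]$ and numbers $\chi_1\ge\cdots\ge\chi_r$ with the following properties.*

1. *Each block $[U^{j-1},U^j]$ is stable with exponent $\chi_j$, and so has a random eigenvector.*
2. *W.p.1, $x_i(k)=\chi_jk+o(k)$ for $i\in U^j_k\setminus U^{j-1}_k$.*
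3. *There is a stationary ergodic sequence of max-plus matrices $A(k)$, block triangular with respect to these cuts and with $i$th row taken from $\mathcal A_i(k)$, such that the linear system $x(k)=A(k)x(k-1)$ also satisfies statement 2.*

The existence of the growth rates is in substance due to Bousch and Mairesse [6]. The point of the theorem lies in statements 1 and 3. Every choice of rows satisfies $A(k)x\ge f_k(x)$, so the choice in statement 3 minimizes all growth rates at once. For a single map, the corresponding result is the duality theorem of Gaubert and Gunawardena [20].

*Proof.* Call a sequence of cuts as in Lemma 9, with nonincreasing exponents, an *ordered decomposition*. We show that every $[U,V]$ has one, by induction on the number of cuts between $U$ and $V$.

If $[U,V]$ is stable, there is nothing to prove. Otherwise, Lemma 8 gives an intermediate cut $Z$ and a number $\rho$ such that
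$$
\overline\chi[U,Z]\ge\rho\ge\underline\chi[Z,V].
$$
Take ordered decompositions of $[U,Z]$ and $[Z,V]$. By Lemma 9, the first block $[U,Z']$ of the former has exponent at least $\rho$. The last block $[Z'',V]$ of the latter has exponent at most $\rho$.

If $Z'=Z''$, put $Y=Z'$. Otherwise, take an ordered decomposition of $[Z',Z'']$. Let $Y$ be the cut in it, possibly an end cut, that separates the exponents at least $\rho$ from the others. In both cases $U\subsetneq Y\subsetneq V$, and Lemma 9 gives
$$
\underline\chi[U,Y]\ge\rho\ge\overline\chi[Y,V].
$$
Ordered decompositions of $[U,Y]$ and $[Y,V]$ therefore join into one of $[U,V]$. This proves statement 1, and Lemma 9 gives statement 2.

Let $v^j_k$ be an eigenvector of block $j$. Extend $v^j_{k-1}$ by $+\infty$ on the earlier blocks and by $-\infty$ on the later ones. For $i\in U^j_k\setminus U^{j-1}_k$, let the $i$th row of $A(k)$ be the lexicographically first row of $\mathcal A_i(k)$ that attains the minimum at this extended vector.

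The minimum is finite. So the chosen row has no finite entry in an earlier block, and has a finite entry in block $j$. Hence $A(k)$ is block triangular, and each $U^j$ is a cut of the linear system. The $j$th diagonal block has the same eigenvector and eigenvalues as the $j$th block of $f_k$. It is therefore stable with exponent $\chi_j$. Lemma 9, applied to the linear system, proves statement 3. ∎

## 5. Application to Battery Swapping and Charging Station Model

We return to (1) under the assumptions of Section 2.1. The threshold in the next theorem is the one given by the saturation rule [12], whose batching argument we use. The description of the regimes comes from Section 4.

**Theorem 11.** *The saturated station is stable. Let $\lambda^{\mathrm{sat}}$ be the mean of its random eigenvalue. Then, from every initial state, the mean cycle time of (1) is*
$$
\lim_{k\to\infty}\frac{y(k)}k=\max(a,\lambda^{\mathrm{sat}})\qquad\text{w.p.1}.
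\tag{11}
$$
*Moreover, the following statements hold.*

1. *If $a>\lambda^{\mathrm{sat}}$, then system (1) is stable. Theorem 5 applies to it, and Corollary 6 applies to all three measures in (2).*
2. *If $a<\lambda^{\mathrm{sat}}$, then the waits of the EVs tend to infinity, and $(y(k),w(k),z(k))$ has the expansion (8) of the saturated station. Statements 2 and 3 of Corollary 6, the latter for mixing input, hold for the first two measures in (2).*

*Proof.* Start the saturated station from the zero vector, and put $r(k)=0$ for $k\le0$. Both $y(k)$ and $\min w(k)$ are nondecreasing, so $r(k)$ is nondecreasing.

Each step from step $j$ onward replaces a smallest entry of $w$ and of $z$ by a number at least $r(j)$. After $m$ such steps, all their entries are at least $r(j)$. One step later, so is $y$. Thus all coordinates at step $k$ are at least $r(k-m)$.

For $j\ge1$, the number $q(j)$ is an entry of both $w(j)$ and $z(j)$, and $q(j)\ge y(j)$. Hence $r(j+1)\le r(j)+\gamma_j+\beta_{j+1}$, an inequality that also holds for $j\le0$. Summing, we get
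$$
q(j)\le r(j-m)+Q_j,\qquad Q_j=\sum_{i=j-m}^j(\beta_i+\gamma_i).
$$
The largest coordinate at step $k\ge1$ equals $q(j)$ for some $j\le k$. Furthermore,
$$
q(j)\le y(j)+Q_j\le y(k)-\sum_{i=j+1}^k\beta_i+Q_j,\qquad y(k)\le q(k)\le r(k-m)+Q_k.
$$
The spread at step $k$ is therefore at most
$$
Q_k+\sup_{j\le k}\Bigl(Q_j-\sum_{i=j+1}^k\beta_i\Bigr).
$$
This bound is stationary. It is finite because $Q_j$ is integrable and $b>0$. So the saturated station is stable. By Corollary 6, all its coordinates grow at the rate $\lambda^{\mathrm{sat}}$.

Suppose that $a>\lambda^{\mathrm{sat}}$. Let $F_k$ be the maps of the saturated station, and put $\Theta_l=\max F_{l,l+n}(0)$. We have $0\le\Theta_0\le\sum_{i=1}^n(\beta_i+\gamma_i)$. By uniform integrability, $\mathsf E\Theta_0/n\to\lambda^{\mathrm{sat}}$ as $n\to\infty$. Fix $n$ with $\mathsf E\Theta_0<na$.

Start (1) from zero, and let $T(k)$ be the largest entry of $(y(k),w(k),z(k))$. If all these entries at step $l$ are raised to $\max(T(l),t(l+n))$, arrivals cause no delay during the next $n$ steps. By monotonicity,
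$$
T(l+n)\le\max(T(l),t(l+n))+\Theta_l.
$$
So $D(k)=T(k)-t(k)$ satisfies
$$
D(l+n)\le\max\bigl(D(l)+\Theta_l-\alpha_{l+1}-\cdots-\alpha_{l+n},\ \Theta_l\bigr).
$$
Lemma 7 gives $\inf_j\mathsf P\{D(jn)\le M\}>0$ for some $M$.

For $k\ge m$, the replacement argument above shows that all coordinates are at least $t(k-m)$. The spread is then at most $D(k)+\alpha_{k-m+1}+\cdots+\alpha_k$, and (5) follows. This proves statement 1. It also proves (11) in this case, since all coordinates grow at the rate $a$ of $t(k)$.

Suppose that $a<\lambda^{\mathrm{sat}}$. The vector $(y,w,z)$ dominates the saturated trajectory with the same initial value, so $y(k-1)-t(k)\to\infty$. From some finite random step $l$ onward, it therefore follows the saturated recursion.

By stationarity, statement 2 of Theorem 5 holds simultaneously for all starting times. Apply it at time $l$ to the state minus $\lambda_1+\cdots+\lambda_l$, and pull the resulting point of $K$ back by $(\sigma_l\cdots\sigma_1)^{-1}$. This gives (8). The proofs of statements 2 and 3 of Corollary 6 use only this expansion of the trajectory, so statement 2 follows. The expansion also gives (11).

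Finally, let $a=\lambda^{\mathrm{sat}}$. The inequality $y(k)\ge t(k)$ gives the lower bound in (11). For the upper bound, replace $\alpha_k$ by $\alpha_k+\varepsilon$, use monotonicity, and let $\varepsilon\to0$. ∎

## 6. Examples of Limit Regimes

Consider the parameters $b=5$, $c=100$, $m=s=4$ and $a=25$ used in [1]. The saturated recursion is
$$
y(k)=\max\bigl(y(k-1),\,y(k-4)+100\bigr)+5.
$$
Any four cycle lengths that are at least $5$ and sum to $105$, repeated periodically, give a solution. The eigenvector corresponds to four equal lengths $\lambda^{\mathrm{sat}}=26.25$, and each step rotates the four lengths. Thus there is a continuum of regimes, arranged in classes of at most four.

The two runs with $a=25$ plotted in [1] end in different classes. The last plotted values correspond to the lengths $(5,5,5,90)$ for exponential interarrival times, and to approximately $(5,5,13.6,81.4)$ for uniform ones. The mean cycle time does not distinguish these regimes, whereas the point $\xi$ in (8) does.

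Random systems can have larger classes than any deterministic map in the same dimension. Let $f_k$ be independent uniformly distributed permutations of the coordinates, and fix a vector with distinct entries. Let $X_0$ be the projection to $E$ of a uniformly chosen permutation of this vector, independent of all the maps. Define $X_k$ for all $k$ by the invertible recursion.

Then $(f_k,X_k)$ is a stationary irreducible Markov chain, so it is an ergodic stationary solution. Given the whole input, $X_0$ still has $d!$ possible values. Hence $N_d$ in Theorem 5 cannot be replaced by any number below $d!$, and the theorem is sharp for $d\le3$.

## 7. Conclusions

For a stationary ergodic sequence of topical maps, tightness of the coordinate differences is enough to produce a causal eigenvector. It also gives the asymptotic form of every trajectory: a common drift plus a motion through a finite class of regimes. This yields limits for performance measures other than the Lyapunov exponent, without tropical linearity and without loss of memory. For min-max systems with integrable coefficients, it leads to a decomposition into stable blocks and to an optimal stationary max-plus linearization, both on a finite extension.

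Several questions remain. We have not determined whether the best bound in Theorem 5 is $d!$ in every dimension, and we give no rate of convergence in (8). For the station, we identify $\lambda^{\mathrm{sat}}$ as the mean of a random eigenvalue but give no closed formula for general charging times. At the critical load $a=\lambda^{\mathrm{sat}}$, we determine only the mean cycle time.
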